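\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{exmp}{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Almost Everywhere Differentiability of Lyapunov Exponents]{Products of Bounded Random Matrices: Almost Everywhere Differentiability of the Lyapunov Exponents in Analytic Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Given an i.i.d. sequence of invertible real matrices depending analytically on $t\in\R^m$, with the matrices and their inverses uniformly bounded on a complex neighbourhood of each parameter, we prove that all the Lyapunov exponents are differentiable at Lebesgue almost every $t$. No irreducibility, gap between exponents, invariant cone or regularity of the law is assumed. In such families, Ruelle's formula gives the derivative of the top exponent at almost every strongly irreducible and contracting parameter at which the formula converges absolutely. For $C^\infty$ families with uniform bounds, the top exponent is differentiable at almost every strongly irreducible and contracting parameter, and this restriction cannot simply be dropped.
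\end{abstract}
\maketitle

\section{Introduction}
\label{sec:intro}

\subsection{Background}
Let $(\Sigma,\eta)$ be a probability space, let $\Omega=\Sigma^{\mathbb Z}$ carry the product measure $\Prob$, and let $\sigma$ be the shift. Suppose that to each parameter $t$ in an open set $U\subseteq\R^m$ and each $a\in\Sigma$ we attach a matrix $A(t,a)\in GL(d,\R)$, measurably in $a$. Put $A_n(t):=A(t,\omega_n)$ and
\[
S_n(t):=A_n(t)\cdots A_1(t).
\]
The Lyapunov exponents $\gamma_1(t)\ge\dots\ge\gamma_d(t)$ are defined by
\begin{equation}\label{defn:le}
\gamma_1(t)+\dots+\gamma_j(t)=\lim_{n\to\infty}\frac1n\E\big[\log\|\wedge^jS_n(t)\|\big],
\end{equation}
and we write $\gamma:=\gamma_1$. The question of this paper is whether these functions of $t$ have a derivative.

Ruelle \cite{Ruelle} proved that $\gamma$ depends analytically on the matrices when they strictly preserve a family of cones, and gave a formula for the derivative. Wang \cite{Wang} proposed to reach the derivative without cones, under strong irreducibility and the contracting property, by differentiating the finite products $S_n(t)$. That paper leaves open whether $\gamma$ is differentiable at all. Under these two conditions $\gamma$ is H\"older continuous, by a theorem of Le Page \cite{LePage}. But an example of Halperin \cite[Appendix 3]{SimonTaylor} shows that the H\"older exponent can be arbitrarily small, even for two $2\times2$ matrices. So Rademacher's theorem is not available.

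\subsection{Main Results}
We call $A$ an \emph{analytic family} if every point of $U$ has a neighbourhood $D\subseteq\C^m$ to which all the maps $t\mapsto A(t,a)$ extend holomorphically, with
\begin{equation}\label{eq:bounded}
\|A(z,a)\|\le e^b,\qquad \|A(z,a)^{-1}\|\le e^b\qquad(z\in D,\ a\in\Sigma)
\end{equation}
for some constant $b$. When $\Sigma$ is finite, this only says that the matrices are real analytic in $t$.

Our main result (see Theorem \ref{thm:main}) is that
\begin{center}
\emph{for every analytic family, $\gamma_1,\dots,\gamma_d$ are differentiable at almost every $t\in U$.}
\end{center}
Differentiability is meant in the usual Fr\'echet sense, and there is no further hypothesis. In particular, when finitely many matrices are chosen with fixed probabilities, the exponents are almost everywhere differentiable functions of the entries (see Corollary \ref{cor:tuples}). Likewise, the Lyapunov exponent of the one-dimensional Anderson model with any bounded single-site law is differentiable at almost every energy. This includes Bernoulli potentials at large coupling, where the points of differentiability form a meagre subset of the spectrum (see Example \ref{exmp:anderson}).

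For $C^\infty$ families with uniform bounds, we prove that $\gamma$ is differentiable at almost every strongly irreducible and contracting parameter (see Theorem \ref{thm:smooth}). The unconditional statement is false for $C^\infty$ families (see Example \ref{exmp:smooth}). It is also false if \eqref{eq:bounded} is weakened to a uniform exponential moment (see Example \ref{exmp:moment}).

Finally we relate the derivative to the quantities in \cite{Ruelle,Wang}. Given $v\in\R^m$, let $B_n:=\partial_vA_n$, and let $T_n:=\partial_vS_n$ be the \emph{first derived product} of \cite{Wang}. Fix an analytic family and a vector $x\ne0$. We prove that
\begin{equation}\label{eq:intro.psi}
\partial_v\gamma(t)=\lim_{n\to\infty}\frac{\psi_n(t,x)}{n},\qquad
\psi_n(t,x):=\frac{\langle S_n(t)x,T_n(t)x\rangle}{\|S_n(t)x\|^2},
\end{equation}
at almost every irreducible parameter at which the limit exists in probability (see Theorem \ref{thm:psi}). It follows that Ruelle's formula is correct at almost every strongly irreducible and contracting parameter at which its integrand is integrable (see Corollary \ref{cor:ruelle}).

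\subsection{Key Ideas}
By Stepanov's theorem it is enough to prove $\gamma(t+h)-\gamma(t)=O(|h|)$ at almost every $t$. The function $\gamma$ is plurisubharmonic in the complex parameter, and this gives the upper bound $\gamma(t+h)\le\gamma(t)+C|h|$ almost everywhere. The difficulty is the lower bound. A subharmonic function can have narrow downward spikes near every point, and H\"older continuity does not prevent them from destroying differentiability almost everywhere (see Example \ref{exmp:moment}). So we have to use the independence of the matrices at the time scale $n\approx1/|h|$.

We study the second difference
\[
\Delta_k=\log\|S_k(t+h)\|+\log\|S_k(t-h)\|-2\log\|S_k(t)\|
\]
as a process in the time $k$. At almost every $t$ and for $k\le c/|h|$, Jensen's formula shows that a coefficient of $S_k$ probably has no complex zero within distance $2|h|$ of $t$, and not too many further away. Hence $|\Delta_k|\le C$ with probability close to one. This says nothing yet about $\E[\Delta_k]$, because spikes are produced by the rare exceptional events. However, $\Delta_k$ has bounded increments and it almost restarts at every stopping time. An inequality of John--Nirenberg type then turns the bound in probability into a bound in expectation. We obtain
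\[
|\gamma(t+h)+\gamma(t-h)-2\gamma(t)|\le C|h|,
\]
and the upper bound at $t-h$ becomes the lower bound at $t+h$.

No contraction is used in this argument. Irreducibility is removed by Sard's theorem: at almost every parameter, every finite invariant family of subspaces can be continued analytically to the nearby parameters.

\subsection{Outline}
Section \ref{sec:motivations} discusses earlier work. Section \ref{sec:psh} proves the upper bound for plurisubharmonic functions. Section \ref{sec:systems} treats invariant subspaces, and Section \ref{sec:additive} the almost additivity of $\log\|S_n\|$. The second difference is estimated in Section \ref{sec:second}, and the main theorem is proved in Section \ref{sec:main}. Section \ref{sec:smooth} deals with smooth families and Section \ref{sec:derivative} with the value of the derivative. Section \ref{sec:exmp} contains the examples.

\subsection{Notations and Basic Definitions}
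We use Euclidean norms and the corresponding operator norms. The transpose of $M$, without complex conjugation, is $M^*$, and $\widehat x:=x/\|x\|$. For $k\le n$ we put $S_{k,n}:=A_n\cdots A_{k+1}$, and $\F_k$ is the $\sigma$-algebra generated by $\omega_1,\dots,\omega_k$. The letters $s,t$ denote real parameters and $z$ a complex one. The constant $C$ may change from line to line.

A function $g$ is \emph{Lipschitz at $t$} if $g(s)-g(t)=O(|s-t|)$ as $s\to t$ in $\R^m$. Stepanov's theorem \cite[3.1.9]{Federer} says that a function on an open subset of $\R^m$ is differentiable at almost every point at which it is Lipschitz.

A parameter $t$ is \emph{irreducible} (resp. \emph{strongly irreducible}) if no non-zero proper subspace of $\R^d$ (resp. no finite union of such subspaces) is preserved by $A(t,a)$ for almost every $a$. It is \emph{contracting} if the semigroup generated by the support of the law of $A_1(t)$ contains a sequence $M_n$ such that $M_n/\|M_n\|$ tends to a matrix of rank one.

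Formula \eqref{defn:le} also defines $\gamma(z)$ for $z\in D$. Along $n=2^k$ the continuous plurisubharmonic functions $\frac1n\E[\log\|S_n(z)\|]$ decrease to $\gamma(z)$. So $\gamma$ is plurisubharmonic, and $|\gamma|\le b$.

\section{Motivations}
\label{sec:motivations}

\subsection{Regularity of the Lyapunov Exponents}
For general compactly supported laws, the known results concern continuity and its modulus. Continuity was proved under irreducibility assumptions in \cite{FurstenbergKifer,Hennion}, without them for $d=2$ in \cite{BockerViana}, and in every dimension in \cite{AEV}. Le Page's theorem has been followed by pointwise H\"older and log-H\"older estimates under weaker assumptions, see \cite{TallViana,BSTV,Barrientos}. In the opposite direction, Bezerra and Duarte \cite{BezerraDuarte} extended Halperin's example to finitely supported laws on $SL(2,\R)$ which have a positive exponent and are not uniformly hyperbolic. For these, the local H\"older exponent is at most the entropy divided by the Lyapunov exponent.

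Derivatives have been obtained in the presence of extra structure. The main cases are invariant cones or domination \cite{Ruelle,CDK}, laws with a density \cite{LePage,SimonTaylor}, and the Anderson--Bernoulli model at certain small algebraic couplings \cite{Bourgain}. Peres \cite{Peres} proved analyticity of a simple top exponent in the probability weights, the matrices being fixed. We know of no earlier general theorem giving a derivative with respect to the matrices.

\subsection{Ruelle's Formula and the First Derived Product}\label{sec:ruelle}
Let $t$ be strongly irreducible and contracting. Almost surely, the limit points of $S_{-n,0}/\|S_{-n,0}\|$ have rank one and a common range, spanned by a unit vector $Z(\omega)$. In the same way $S_n^*/\|S_n\|$ defines a unit vector $\widetilde Z(\omega)$ \cite[Theorem III.3.1]{BL}. Here $Z$ depends on $(\omega_j)_{j\le0}$ and $\widetilde Z$ on $(\omega_j)_{j\ge1}$, and their laws give no mass to hyperplanes \cite[Proposition III.2.3]{BL}. Moreover $A_1Z$ is parallel to $Z\circ\sigma$, and $A_1^*(\widetilde Z\circ\sigma)$ is parallel to $\widetilde Z$. In this notation Ruelle's formula reads
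\begin{equation}\label{eq:ruelle}
\partial_v\gamma(t)=\E[\xi],\qquad
\xi(\omega):=\frac{\langle\widetilde Z(\sigma\omega),B_1Z(\omega)\rangle}{\langle\widetilde Z(\sigma\omega),A_1Z(\omega)\rangle}.
\end{equation}

Since $\psi_n(t,x)=\partial_v\log\|S_n(t)x\|$, formula \eqref{eq:intro.psi} amounts to exchanging a limit and a derivative. This exchange is made informally in \cite[Section 2.3]{Wang}, as the motivation for comparing $\psi_n/n$ with $\E[\xi]$. We justify it in Section \ref{sec:derivative}. The integrability of $\xi$ is asserted in \cite[Lemma 5.1]{Wang}, but it has to be assumed (see Example \ref{exmp:xi}). For this reason we prove directly what we need about $T_n$.

\section{One-Sided Bounds for Plurisubharmonic Functions}
\label{sec:psh}

In this section we show that a plurisubharmonic function grows at most linearly away from almost every real point. We use a theorem of Mattila and Melnikov \cite{MattilaMelnikov}: if $\varrho$ is a finite measure on $\C$, then $\int_{|w-t|>r}(t-w)^{-1}\dd\varrho(w)$ has a finite limit as $r\to0$ for almost every $t\in\R$.

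\begin{lemma}\label{lm:sh}
Let $u$ be subharmonic and locally bounded on an open set $D\subseteq\C$. For almost every $t\in D\cap\R$ there is $K$ such that $u(t+\zeta)\le u(t)+K|\zeta|$ for all small $\zeta\in\C$.
\end{lemma}
\begin{proof}
By the Riesz decomposition we may assume $u(z)=\int\log|z-w|\dd\varrho(w)$, with $\varrho$ finite and compactly supported. For almost every $t$ there is $M$ such that
\[
\varrho(\{|w-t|\le r\})\le Mr,\qquad\left|\int_{|w-t|>r}\frac{\dd\varrho(w)}{t-w}\right|\le M\qquad(r>0).
\]
The first bound is the Hardy--Littlewood maximal theorem for the projection of $\varrho$ to $\R$, and the second follows from \cite{MattilaMelnikov}. Take $r=|\zeta|$. Since $\log|1+y|\le\Re y+|y|^2/2$ for all $y\in\C$,
\begin{align*}
u(t+\zeta)-u(t)&=\int\log\left|1+\frac{\zeta}{t-w}\right|\dd\varrho(w)\\
&\le Mr+\frac{r^2}{2}\int_{|w-t|>r}\frac{\dd\varrho(w)}{|w-t|^2}+\int_{|w-t|\le r}\log\frac{2r}{|w-t|}\dd\varrho(w)\le4Mr.\qedhere
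\end{align*}
\end{proof}

The passage to several variables follows the idea of the Sibony--Wong inequality \cite{SibonyWong}. We use the Remez inequality of Brudnyi and Ganzburg \cite{BrudnyiGanzburg} which, combined with Bernstein's bound for the growth of polynomials in $\C^m$, takes the following form. If $Q\subset\R^m$ is compact and has positive measure, there is $\Lambda\ge1$ such that
\begin{equation}\label{eq:remez}
\max_{z\in\C^m,\ |z|\le1}|P(z)|\le\Lambda^{\deg P}\max_Q|P|\qquad\text{for every polynomial }P.
\end{equation}

\begin{prop}\label{prop:psh}
Let $u$ be plurisubharmonic and locally bounded on an open set $D\subseteq\C^m$. For almost every $t\in D\cap\R^m$ there is $K$ such that $u(z)\le u(t)+K|z-t|$ for all $z\in\C^m$ near $t$.
\end{prop}
\begin{proof}
Consider the Borel set of real pairs $(t,v)$ for which
\[
\limsup_{j\to\infty}\ 2^j\Big(\max_{|\zeta|\le2^{-j}}u(t+\zeta v)-u(t)\Big)<\infty.
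\]
For each $v\ne0$ it contains $(t,v)$ for almost every $t$, by Lemma \ref{lm:sh} applied on the lines parallel to $v$. By Fubini's theorem, for almost every $t$ it contains $(t,v)$ for almost every $v$. Fix such a $t$. There are constants $K,r_0>0$ and a compact set $Q$ of positive measure in the real unit ball such that the ball $D_0=\{|z-t|<r_0\}$ lies in $D$ and
\[
u\le u(t)+Kr\quad\text{on}\quad X_r:=\{t+\zeta v:\ |\zeta|\le r,\ v\in Q\}\qquad(0<r<r_0).
\]

Let $F$ be holomorphic on $D_0$, and expand $F(t+z)=\sum_kP_k(z)$ in homogeneous polynomials. Cauchy's estimate in $\zeta$ gives $r^k\max_Q|P_k|\le\max_{X_r}|F|$. By \eqref{eq:remez}, $|F(t+z)|\le2\max_{X_r}|F|$ for $|z|\le r/(2\Lambda)$. Applying this to the powers of $F$ removes the factor $2$. Thus the holomorphic hull of $X_r$ in $D_0$ contains the ball of radius $r/(2\Lambda)$ about $t$. In a pseudoconvex domain the holomorphic and plurisubharmonic hulls of a compact set coincide \cite[Theorem 4.3.4]{Hormander}. Hence $u\le u(t)+Kr$ on this ball.
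\end{proof}

\section{Invariant Systems of Subspaces}
\label{sec:systems}

Let $A$ be an analytic family. An \emph{invariant system} at $t$ is a finite list of distinct non-zero subspaces of $\R^d$, all of the same dimension, which are permuted by $A(t,a)$ for almost every $a$. The list consisting of $\R^d$ alone is allowed. Denote by $\ell(t)$ the least dimension of the subspaces in an invariant system at $t$.

\begin{lemma}\label{lm:continue}
There is a null set $\mathcal N\subset U$ with the following property. If $t_0\notin\mathcal N$ and $V_1,\dots,V_q$ is an invariant system at $t_0$, then there are subspaces $V_i(t)$, analytic on a ball $U_0$ about $t_0$ and with $V_i(t_0)=V_i$, and permutations $\pi_a$, such that for almost every $a$
\begin{equation}\label{eq:permute}
A(t,a)V_i(t)=V_{\pi_a(i)}(t)\qquad(t\in U_0,\ 1\le i\le q).
\end{equation}
\end{lemma}
\begin{proof}
It suffices to treat fixed values of $q$ and of the dimension $\ell$. Let $G$ be the Grassmannian of $\ell$-planes, and let $P_i$ be the orthogonal projection onto $V_i$. By \eqref{eq:bounded} the function
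\[
F(t,V_1,\dots,V_q):=\int\sum_i\prod_j\|(I-P_j)A(t,a)P_i\|_{\mathrm{HS}}^2\dd\eta(a),
\]
formed with the Hilbert--Schmidt norm, is real analytic on $U\times G^q$. Its zero set is therefore a countable union of analytic submanifolds \cite{BierstoneMilman}. Let $\mathcal N$ be the union of the sets of critical values of their projections to $U$. It is null by Sard's theorem.

If $t_0\notin\mathcal N$, the projection is a submersion at $(t_0,V_1,\dots,V_q)$. So it has a local analytic section $t\mapsto(t,V_1(t),\dots,V_q(t))$ through this point. For almost every $a$ the integrand vanishes along the section at a countable dense set of $t$, hence at all $t$. On a small ball the $V_i(t)$ are distinct, so the permutation induced by $A(t,a)$ does not depend on $t$.
\end{proof}

Until the end of Section \ref{sec:second}, we work with an analytic family on a ball $U_0$ under the following conditions.
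\begin{enumerate}[label=(H\arabic*)]
\item There are distinct $\ell$-dimensional subspaces $V_1(t),\dots,V_q(t)$, analytic in $t$, which span $\R^d$ and satisfy \eqref{eq:permute}.
\item The Markov chain $i_0=i$, $i_k=\pi_{\omega_k}(i_{k-1})$ on $\{1,\dots,q\}$ is irreducible.
\item There is a symbol $o\in\Sigma$ with $\eta(\{o\})=1/2$ and $A(\cdot,o)\equiv I$.
\end{enumerate}
Adding a symbol as in (H3) to a given family divides the exponents by two and does not change the invariant systems. We call $t\in U_0$ \emph{minimal} if $\ell(t)=\ell$. The main case to keep in mind is $q=1$ and $V_1=\R^d$, where every strongly irreducible parameter is minimal.

After shrinking $U_0$, choose analytic $d\times\ell$ matrices $R_i(t)$ whose columns form an orthonormal basis of $V_i(t)$. We may assume that \eqref{eq:bounded} holds on a complex ball $D\supset U_0$, and that the $R_i$ extend to bounded holomorphic functions on $D$. Define
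\[
L_k^i(z):=\log\|S_k(z)R_i(z)\|.
\]
This function is continuous and plurisubharmonic, and $|L_k^i|\le bk+C$. For real $s$ it is the logarithm of the norm of $S_k(s)$ restricted to $V_i(s)$. Hence
\begin{equation}\label{defn:J}
J^i_{k,n}(s):=L^i_k(s)+L^{i_k}_{n-k}(s)\circ\sigma^k-L_n^i(s)\ge0\qquad(0\le k\le n).
\end{equation}
Here and below, in expressions such as $L^{i_k}_{n-k}\circ\sigma^k$, the shift acts on the matrices only and not on the index $i_k$ or on other $\F_k$-measurable arguments.

By (H2), the skew product $(\omega,i)\mapsto(\sigma\omega,\pi_{\omega_1}(i))$ is ergodic when $i$ is uniformly distributed. By \eqref{defn:J} and Kingman's theorem, $L_n^i(s)/n$ converges almost surely to a constant independent of $i$. The $V_i(s)$ span $\R^d$, so this constant is $\gamma(s)$. In particular
\begin{equation}\label{eq:L.lim}
\lim_{n\to\infty}\frac1n\E[L_n^i(s)]=\gamma(s)\qquad(s\in U_0).
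\end{equation}

\section{Almost Additivity of the Norms}
\label{sec:additive}

In this section we bound the defect \eqref{defn:J}, first in probability and then in expectation. The following lemma is a form of the classical stopping time argument behind the inequalities of Ottaviani and John--Nirenberg.

\begin{lemma}\label{lm:jn}
Let $Y_0,\dots,Y_n$ be adapted to a filtration $(\mathcal G_k)$. Assume that for all $k<n$, almost surely,
\[
|Y_{k+1}-Y_k|\le K,\qquad\Prob(|Y_n-Y_k|>K\mid\mathcal G_k)\le1/3.
\]
Then $\E|Y_n-Y_0|\le6K$.
\end{lemma}
\begin{proof}
Let $\tau_0=0$, and let $\tau_{p+1}$ be the first $k\in(\tau_p,n]$ with $|Y_k-Y_{\tau_p}|>2K$, or $\infty$ if there is none. If $\tau_{p+1}\le n$ and $|Y_n-Y_{\tau_{p+1}}|\le K$, then $|Y_n-Y_{\tau_p}|>K$. Using the assumption at the times $\tau_{p+1}$ and $\tau_p$, we get
\[
\tfrac23\Prob(\tau_{p+1}\le n)\le\Prob(\tau_p\le n,\ |Y_n-Y_{\tau_p}|>K)\le\tfrac13\Prob(\tau_p\le n).
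\]
So $\Prob(\tau_p\le n)\le2^{-p}$. If $\tau_p=\infty$, then $|Y_n-Y_0|\le3Kp$. Summing over $p\ge0$ gives the conclusion.
\end{proof}

For a unit vector $x\in V_i(s)$ put
\[
X^i_k(s,x):=L_k^i(s)-\log\|S_k(s)x\|\ge0.
\]
The next lemma rests on Furstenberg's argument that stationary measures do not charge subspaces \cite[Proposition III.2.3]{BL}. It is important that $s$ need not be minimal.

\begin{lemma}\label{lm:tight}
Let $t$ be minimal. There are $\epsilon,K_0>0$ such that for all $|s-t|\le\epsilon$, all $i$, all unit vectors $x\in V_i(s)$ and all $0\le k\le n$,
\begin{enumerate}[label=(\alph*)]
\item $\Prob(X_k^i(s,x)>K_0)\le1/100$;
\item $\Prob(J^i_{k,n}(s)>K_0\mid\F_k)\le1/100$ almost surely.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\ell=1$ both quantities vanish, so let $\ell\ge2$. We claim that there is an integer $N$ such that
\begin{equation}\label{eq:nonconc}
\Prob\Big(\operatorname{dist}\big(\widehat{S_N(s)x},\ H_1\cup\dots\cup H_q\big)\le1/N\Big)\le1/100
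\end{equation}
for all $s\in U_0$ with $|s-t|\le1/N$, all unit vectors $x$, and all subspaces $H_j$ of dimension $\ell-1$.

Otherwise, choose a counterexample $s_N,x_N,(H_j^N)$ for each $N$. Let $\nu_N$ be the law of the direction of $S_N(s_N)x_N$. Along a subsequence, $\nu_N\to\nu$ and $H_j^N\to H_j$, and then $\nu$ gives mass at least $1/100$ to $\bigcup_jH_j$. By (H3), one more step of the walk changes $\nu_N$ in total variation by at most the distance between the binomial laws $\mathrm{Bin}(N,\frac12)$ and $\mathrm{Bin}(N+1,\frac12)$. This distance tends to $0$. So $\nu$ is stationary at the parameter $t$.

Let $\ell'<\ell$ be the least dimension of a subspace of positive $\nu$-mass. Distinct subspaces of dimension $\ell'$ intersect in $\nu$-null sets. So the largest mass of such a subspace is attained, and only by finitely many of them. The identity $\nu(W)=\int\nu(A(t,a)^{-1}W)\dd\eta(a)$ shows that these form an invariant system. This contradicts $\ell(t)=\ell$, and the claim is proved.

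Take $\epsilon\le1/N$ small and $K_0=2bN+\log N$. For $k<N$ we have $X_k^i\le2bN$. For $k\ge N$, condition on $\omega_{N+1},\dots,\omega_k$ and put $M=S_{N,k}(s)$. Let $H_j$ be the orthogonal complement in $V_j(s)$ of a vector of $V_j(s)$ most expanded by $M$. Then $\|Mw\|\ge\|M|_{V_j(s)}\|\operatorname{dist}(w,H_j)$ for $w\in V_j(s)$. By \eqref{eq:nonconc}, with probability at least $99/100$,
\[
\|S_k(s)x\|\ge N^{-1}\|M|_{V_{i_N}(s)}\|\,\|S_N(s)x\|\ge N^{-1}e^{-2bN}\|S_k(s)|_{V_i(s)}\|.
\]
This proves (a).

Let $x'\in V_{i_k}(s)$ be the normalised image under $S_k(s)$ of a vector of $V_i(s)$ most expanded by $S_k(s)$. We can choose it $\F_k$-measurably. Since $L_n^i(s)\ge L_k^i(s)+\log\|S_{k,n}(s)x'\|$,
\begin{equation}\label{eq:JX}
J^i_{k,n}(s)\le X^{i_k}_{n-k}(s,x')\circ\sigma^k.
\end{equation}
So (b) follows from (a) and independence.
\end{proof}

Under strong irreducibility and contraction, the next estimate is a standard consequence of Le Page's theory. The proof below does not need contraction.

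\begin{prop}\label{prop:defect}
If $t$ is minimal, then $\sup_{k,i}\big|\E[L_k^i(t)]-k\gamma(t)\big|<\infty$.
\end{prop}
\begin{proof}
We omit $t$ from the notation. The process $X_k^i(x)$ starts at $0$ and has increments at most $2b$. Also
\[
X_n^i(x)-X_k^i(x)=X_{n-k}^{i_k}\big(\widehat{S_kx}\big)\circ\sigma^k-J^i_{k,n}.
\]
By Lemma \ref{lm:tight}, given $\F_k$, both terms on the right lie in $[0,K_0]$ with probability at least $98/100$. Lemma \ref{lm:jn} gives $\E[X_n^i(x)]\le C$ for all $n,i,x$. By \eqref{eq:JX}, $\E[J^i_{k,n}]\le C$.

Write $\lambda_k^i=\E[L_k^i]$, and let $\Pi$ be the transition matrix in (H2). Both $L_k^i$ and $L_k^{i_1}\circ\sigma$ are within $b$ of $L^i_{k+1}$. So the vector $(I-\Pi)(\lambda_k^i)_i$ is bounded uniformly in $k$. The kernel of $I-\Pi$ consists of the constant vectors, and hence $|\lambda_k^i-\lambda_k^j|\le C$. Taking expectations in \eqref{defn:J} now gives $|\lambda_n^1-\lambda_k^1-\lambda^1_{n-k}|\le C$. Thus $|\lambda^1_{pk}-p\lambda_k^1|\le pC$ for all $p$. Divide by $p$, let $p\to\infty$ and use \eqref{eq:L.lim}.
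\end{proof}

\section{Estimates of the Second Difference}
\label{sec:second}

We call $t\in U_0$ \emph{regular} if it is minimal and there are $C_0,r_0>0$ such that
\begin{equation}\label{eq:regular}
\E[L_k^i(z)]\le k\gamma(t)+C_0(1+k|z-t|)\qquad(k\ge0,\ 1\le i\le q,\ z\in\C^m,\ |z-t|\le r_0).
\end{equation}
In this section we prove that almost every minimal parameter is regular, and that $\gamma$ is Lipschitz at every regular parameter. Proposition \ref{prop:defect} gives no information at complex parameters. For this reason we apply Proposition \ref{prop:psh} to an envelope of all the finite-time averages rather than to $\gamma$.

\begin{prop}\label{prop:regular}
Almost every minimal parameter is regular.
\end{prop}
\begin{proof}
For each integer $p\ge1$ define on $D$
\[
\Phi_p(z):=\max\Big\{\gamma(z),\ \sup_{k\ge1,\,i}\frac{\E[L_k^i(z)]-p}{k}\Big\}.
\]
This function is bounded. As a countable supremum of plurisubharmonic functions, it satisfies the sub-mean value inequality on complex lines. By subadditivity, for all $k,n\ge1$,
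\[
\frac1k\E[L_k^i(z')]\le\frac1n\E[\log\|S_n(z')\|]+\frac{Cn}{k}.
\]
So the upper limit of the left-hand side as $k\to\infty$ and $z'\to z$ is at most $\gamma(z)$. Each term of the supremum is continuous, and $\gamma$ is upper semicontinuous. It follows that $\Phi_p$ is upper semicontinuous, and hence plurisubharmonic.

Almost every $t$ satisfies the conclusion of Proposition \ref{prop:psh} for all the $\Phi_p$ at once. If such a $t$ is minimal, then $\Phi_p(t)=\gamma(t)$ for large $p$, by Proposition \ref{prop:defect}. Thus $\Phi_p(z)\le\gamma(t)+K|z-t|$ near $t$, which gives \eqref{eq:regular}.
\end{proof}

Fix a regular parameter $t$. For a real unit vector $v$ and small $h>0$, define
\[
\Delta_k^i:=L_k^i(t+hv)+L_k^i(t-hv)-2L_k^i(t).
\]

\begin{lemma}\label{lm:second}
There are constants $c,K_2>0$ such that
\[
\Prob(|\Delta_k^i|>K_2)\le1/20
\]
for all $v$ and $i$, whenever $n\ge2/r_0$, $0\le k\le n$ and $0<h\le c/n$.
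\end{lemma}
\begin{proof}
No constant in this proof depends on $v,i,k,n$ or $h$. Let $x,y$ be uniformly distributed on the unit spheres of $\R^\ell$ and $\R^d$, independent of each other and of $\omega$. For every non-zero complex $d\times\ell$ matrix $M$,
\begin{equation}\label{eq:coef}
|y^*Mx|\le\|M\|,\qquad\E\Big[\log\frac{\|M\|}{|y^*Mx|}\Big]\le C.
\end{equation}
Indeed, the real or the imaginary part $M'$ of $M$ has norm at least $\|M\|/2$, and $|y^*Mx|\ge|y^*M'x|$. Also $\|M'x\|\ge\|M'\||\langle x,x_0\rangle|$ for some unit vector $x_0$, and the logarithm of a coordinate is integrable on the sphere.

Consider the random holomorphic function
\[
f(\zeta):=y^*S_k(t+\zeta v)R_i(t+\zeta v)x\qquad(|\zeta|\le r_0),
\]
and let $w$ run over its zeros, counted with multiplicity. By Jensen's formula, \eqref{eq:coef}, \eqref{eq:regular} and Proposition \ref{prop:defect},
\begin{equation}\label{eq:jensen}
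\E\Big[\sum_{|w|<r}\log\frac r{|w|}\Big]=\int_0^{1}\E\big[\log|f(re^{2\pi\mathrm i\theta})|\big]\dd\theta-\E[\log|f(0)|]\le C(1+nr)
\end{equation}
for $0<r\le r_0$. Taking $r=1/n$, we see that $f$ has a zero with $|w|\le\delta/n$ with probability at most $C/\log(1/\delta)$. Fix $\delta\in(0,1)$ so that this is at most $1/100$.

Put $r_1=r_0/2$. For $r\le r_1$, \eqref{eq:jensen} at radius $2r$ gives $\E[\#\{w:|w|\le r\}]\le C(1+nr)$. Summing over dyadic annuli,
\[
\E\Big[\sum_{\delta/n<|w|<r_1}|w|^{-2}\Big]\le Cn^2.
\]
Let $\Theta$ be the average of $\big|\log|f|\big|$ on the circle $|\zeta|=r_1$. By \eqref{eq:coef} and $|L_k^i|\le bk+C$, we have $\E[\Theta]\le Cn$. By Markov's inequality there is $K_1\ge1/r_1$ such that, with probability at least $98/100$,
\begin{equation}\label{eq:good}
\Theta+\sum_{|w|<r_1}|w|^{-2}\le K_1^2n^2.
\end{equation}

Take $c=1/(2K_1)$, so that $h\le r_1/2$. The Poisson--Jensen formula reads
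\[
\log|f(\zeta)|=H(\zeta)+\sum_{|w|<r_1}\log\left|\frac{r_1(\zeta-w)}{r_1^2-\bar w\zeta}\right|,
\]
where $H$ is the Poisson integral of $\log|f|$ on $|\zeta|=r_1$. The second derivatives of $H$ are at most $C\Theta$ on $|\zeta|\le r_1/2$. The zero $w$ contributes
\[
\log\left|1-\frac{h^2}{w^2}\right|-\log\left|1-\frac{\bar w^2h^2}{r_1^4}\right|
\]
to $\log|f(h)f(-h)/f(0)^2|$. On the event \eqref{eq:good} we have $h^2/|w|^2\le1/4$, so this contribution is at most $4h^2/|w|^2$ in absolute value. Hence, on that event,
\[
\big|\log|f(h)|+\log|f(-h)|-2\log|f(0)|\big|\le Ch^2K_1^2n^2\le C.
\]
Finally, by \eqref{eq:coef} and Markov's inequality, at each of the points $\zeta=0,\pm h$ we have $\big|\log|f(\zeta)|-L_k^i(t+\zeta v)\big|\le C$ with probability at least $99/100$. The conclusion follows.
\end{proof}

\begin{prop}\label{prop:lip}
The function $\gamma$ is Lipschitz at every regular parameter $t$.
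\end{prop}
\begin{proof}
Let $v$ be a real unit vector. Let $h\in(0,\epsilon]$ be so small that $n:=\lfloor c/h\rfloor\ge2/r_0$. By \eqref{defn:J}, for $k\le j\le k+n$,
\[
\Delta_j^1-\Delta_k^1=\Delta_{j-k}^{i_k}\circ\sigma^k-J^1_{k,j}(t+hv)-J^1_{k,j}(t-hv)+2J^1_{k,j}(t).
\]
Lemma \ref{lm:second} and Lemma \ref{lm:tight} (b) give
\[
\Prob\big(|\Delta_j^1-\Delta_k^1|>K_2+2K_0\ \big|\ \F_k\big)\le\frac1{20}+\frac3{100}<\frac13.
\]
Also $|\Delta_{k+1}^1-\Delta_k^1|\le4b$. Therefore Lemma \ref{lm:jn} applies on each time interval $[pn,(p+1)n]$, with $K=\max\{4b,K_2+2K_0\}$. Adding up, we get $\E|\Delta^1_{pn}|\le6Kp$ for all $p$. Divide by $pn$ and let $p\to\infty$. By \eqref{eq:L.lim},
\begin{equation}\label{eq:zygmund}
|\gamma(t+hv)+\gamma(t-hv)-2\gamma(t)|\le\frac{6K}n\le\frac{12K}{c}h.
\end{equation}
On the other hand, dividing \eqref{eq:regular} by $k$ and letting $k\to\infty$ gives $\gamma(t\pm hv)\le\gamma(t)+C_0h$. Together with \eqref{eq:zygmund}, this shows
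\[
-\Big(C_0+\frac{12K}c\Big)h\le\gamma(t+hv)-\gamma(t)\le C_0h.
\]
The constants and the range of $h$ do not depend on $v$.
\end{proof}

\section{Differentiability in Analytic Families}
\label{sec:main}

We now drop the conditions (H1)--(H3).

\begin{thm}\label{thm:main}
For every analytic family $A$ on $U\subseteq\R^m$, the Lyapunov exponents $\gamma_1,\dots,\gamma_d$ are differentiable at Lebesgue almost every $t\in U$.
\end{thm}
\begin{proof}
The exterior powers of $A$ are analytic families. By \eqref{defn:le} and Stepanov's theorem, it suffices to prove that the top exponent of every analytic family is Lipschitz at almost every point. We use induction on $d$. We may assume (H3). Let $\mathcal N$ be the null set of Lemma \ref{lm:continue}. Split $U\setminus\mathcal N$ into the set $E_0$ of parameters which are not irreducible and the sets $E_\ell$, $1\le\ell\le d$, of irreducible parameters with $\ell(t)=\ell$. When $d=1$ the set $E_0$ is empty.

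Let $t_0\in E_0$. By Lemma \ref{lm:continue} with $q=1$, a non-zero proper invariant subspace at $t_0$ continues analytically to a ball about $t_0$. In an analytic orthonormal basis adapted to it, the matrices are block triangular. On a smaller ball the two diagonal blocks are analytic families of dimension less than $d$. The top exponent of a block triangular product is the larger of the top exponents of the diagonal blocks \cite{FurstenbergKifer,Hennion}. The maximum of two functions which are Lipschitz at $t$ is Lipschitz at $t$. So, by induction, $\gamma$ is Lipschitz at almost every point near $t_0$.

Let $t_0\in E_\ell$ with $\ell\ge1$. Choose an invariant system of dimension $\ell$ at $t_0$ with as few members as possible. The permutations that occur with positive probability then generate a transitive group, which gives (H2). The span of the system is invariant, so it is $\R^d$. By Lemma \ref{lm:continue}, (H1) holds on a ball $U_0$ about $t_0$. Every point of $E_\ell\cap U_0$ is minimal. By Propositions \ref{prop:regular} and \ref{prop:lip}, $\gamma$ is Lipschitz at almost every point of $E_\ell\cap U_0$.

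Each of the sets $E_0,\dots,E_d$ is covered by countably many of the balls attached to its own points. This finishes the proof.
\end{proof}

\begin{cor}\label{cor:tuples}
Let $G$ be a closed subgroup of $GL(d,\R)$ and let $(p_1,\dots,p_k)$ be a probability vector. The Lyapunov exponents of the law $\sum_jp_j\delta_{M_j}$, as functions on the manifold $G^k$, are differentiable at Haar almost every $(M_1,\dots,M_k)$.
\end{cor}
\begin{proof}
Apply Theorem \ref{thm:main} in analytic charts of $G^k$.
\end{proof}

\section{Differentiability in Smooth Families}
\label{sec:smooth}

We call $A$ a \emph{smooth family} if it is $C^\infty$ in $t$, and if $A$, $A^{-1}$ and each partial derivative of $A$ are bounded uniformly in $a$, locally in $t$. In this section we reduce smooth families to their Taylor polynomials.

We need the following estimates of Le Page \cite{LePage}. We recall the proof because complex perturbations will be used. For a map $M:\Sigma\to GL(d,\C)$, let $S_k^M=M(\omega_k)\cdots M(\omega_1)$ and let $\Gamma(M)$ be the top exponent. For a unit vector $x\in\C^d$, put $\kappa_k(x):=\|\wedge^2S^M_k\|/\|S^M_kx\|^2$.

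\begin{lemma}\label{lm:lepage}
Let $d\ge2$, and let $t_0$ be strongly irreducible and contracting. There are a ball $\mathcal B$ about $A(t_0,\cdot)$ in $L^\infty(\Sigma,\C^{d\times d})$ and constants $C,c>0$ and $\alpha,\alpha'\in(0,1]$ such that for all $M,M'\in\mathcal B$, all $k$ and all unit vectors $x\in\C^d$,
\begin{enumerate}[label=(\alph*)]
\item $\E[\kappa_k(x)^{\alpha'}]\le Ce^{-ck}$;
\item $\E[\log(\|S_k^M\|/\|S_k^Mx\|)]\le C$ and $\E[\log\|S_k^M\|]\le k\Gamma(M)+C$;
\item $|\Gamma(M)-\Gamma(M')|\le C\|M-M'\|_\infty^\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}
At $t_0$ we have $\gamma_1>\gamma_2$, and $\frac1k\E[\log\|S_kx\|]\to\gamma_1$ uniformly in real unit vectors $x$ \cite[Theorem III.6.1, Corollary III.3.4]{BL}. Taking real and imaginary parts extends the convergence to complex $x$. So there is $N$ such that $\E[\log\kappa_N(x)]\le-1$ for all $x$ and all $M$ in a small ball $\mathcal B$. Since $\log\kappa_N$ is bounded, $\E[\kappa_N(x)^{\alpha'}]\le1-\alpha'/2$ for small $\alpha'$. Now (a) follows from $\kappa_{k+n}(x)\le\kappa_k(x)\cdot\kappa_n(\widehat{S_k^Mx})\circ\sigma^k$.

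The sine of the angle between $S_k^Mx$ and $S_k^Mx'$ is at most $\min\{1,(\kappa_k(x)\kappa_k(x'))^{1/2}\}$. The increment $\beta_k(x):=\log(\|S^M_{k+1}x\|/\|S^M_kx\|)$ is a Lipschitz function of the direction of $S_k^Mx$. So (a) gives
\[
\E|\beta_k(x)-\beta_k(x')|\le Ce^{-ck}.
\]
Summing over $k$, and letting $x'$ run through a basis, gives the first part of (b). As $\beta_{k+1}(x)=\beta_k(\widehat{S_1^Mx})\circ\sigma$, the same estimate shows that $\E[\beta_k(x)]$ converges with error at most $Ce^{-ck}$. The limit must be $\Gamma(M)$, and the second part of (b) follows. Finally $\E[\beta_k(x)]$ is $e^{C(k+1)}$-Lipschitz in $M$. Taking $k$ to be a small multiple of $\log(1/\|M-M'\|_\infty)$ gives (c).
\end{proof}

\begin{thm}\label{thm:smooth}
For a smooth family, $\gamma$ is differentiable at almost every strongly irreducible and contracting parameter.
\end{thm}
\begin{proof}
The case $d=1$ is trivial. We may assume (H3), and it suffices to work near one strongly irreducible and contracting parameter $t_0$. Take $\mathcal B$ and $\alpha$ from Lemma \ref{lm:lepage}, and an integer $p\ge3/\alpha$. Let $P^t(z,a)$ be the Taylor polynomial of $A(\cdot,a)$ of degree $p-1$ at $t$. We plan to show that, at almost every relevant $t$, the point $t$ is regular for the analytic family $P^t$.

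Using a cutoff away from $t_0$, regard $A$ as a matrix function on $\R^m$ with bounded derivatives. Let $\vartheta$ be an entire function whose Fourier transform is smooth, compactly supported and equal to $1$ near $0$. Put
\[
A^{[j]}(z,a):=\int_{\R^m}2^{jm}\vartheta(2^j(z-s))A(s,a)\dd s\qquad(z\in\C^m).
\]
This operation reproduces polynomials, and $\vartheta$ decays rapidly on $|\Im z|\le2$. By Taylor's theorem,
\[
\|A^{[j]}(z,\cdot)-P^t(z,\cdot)\|_\infty\le C(2^{-j}+|z-t|)^p\qquad(|\Im z|\le2^{1-j}).
\]
Let $D_j:=\{|\Re z-t_0|<r,\ |\Im z|<2^{1-j}\}$, with $r$ small and $j\ge j_0$ large. The function $u_j(z):=\Gamma(A^{[j]}(z,\cdot))$ is continuous and plurisubharmonic on $D_j$. By Lemma \ref{lm:lepage} (c),
\begin{equation}\label{eq:uj}
|u_j(z)-\Gamma(P^t(z,\cdot))|\le C(2^{-j}+|z-t|)^3\qquad(z\in D_j,\ |t-t_0|<r).
\end{equation}
Taking $t=\Re z$, we get $|u_j-u_{j-1}|\le C8^{-j}$ on $D_j$, and $|u_j-\gamma|\le C8^{-j}$ at real points.

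We glue the $u_j$ by taking maxima, as in Richberg's method \cite{Richberg}. Let $\chi:\R^m\to[0,1]$ be smooth, equal to $1$ near the unit sphere, and equal to $0$ near the origin and outside the ball of radius $3/2$. There is $C_1$, independent of $j$, such that
\[
w_j(z):=u_j(z)-4^{-j}+4^{-j}\chi(2^j\Im z)+C_1|z|^2
\]
is plurisubharmonic on $D_j$. Near $|\Im z|=2^{1-j}$ we have $w_j-w_{j-1}=u_j-u_{j-1}-4^{-j}<0$, provided $j_0$ is large. Hence
\[
W_n(z):=\max\{w_j(z):\ j_0\le j\le n,\ z\in D_j\}
\]
is continuous and plurisubharmonic on $D_{j_0}$. As $0\le W_n-W_{n-1}\le C4^{-n}$, so is the limit $W$. It satisfies $W(t)=\gamma(t)+C_1|t|^2$ at real points, and $W\ge u_j-4^{-j}+C_1|z|^2$ on $D_j$.

Let $t$ be a strongly irreducible parameter at which the conclusion of Proposition \ref{prop:psh} holds for $W$. Given $z\neq t$ near $t$, choose $j$ with $2^{-j-1}<|z-t|\le2^{-j}$. Then $u_j(z)\le\gamma(t)+C|z-t|$, and by \eqref{eq:uj}
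\[
\Gamma(P^t(z,\cdot))\le\gamma(t)+C|z-t|.
\]
By Lemma \ref{lm:lepage} (b), the family $P^t$ satisfies \eqref{eq:regular} at $t$, with $q=1$ and $R_1=I$. By Proposition \ref{prop:lip}, $s\mapsto\Gamma(P^t(s,\cdot))$ is Lipschitz at $t$. It differs from $\gamma(s)$ by $O(|s-t|^3)$, so $\gamma$ is Lipschitz at $t$. The conclusion follows from Stepanov's theorem.
\end{proof}

\section{The Derivative and the First Derived Product}
\label{sec:derivative}

In this section we return to analytic families and prove \eqref{eq:intro.psi} and \eqref{eq:ruelle} under the conditions stated in the introduction. We have no integrable bound on the functions $t\mapsto\psi_n(t,x)/n$, so we cannot exchange the limit and the derivative by dominated convergence. Instead we pass to exponentials of Herglotz functions, a classical device used in a related setting by Aizenman and Warzel \cite{AW}.

\begin{lemma}\label{lm:closable}
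Let $f_n$ be holomorphic on the unit disc, and put $g_n=\frac1{2n}\log|f_n|$. Assume $g_n\le C$ on the disc and $g_n\ge-C$ on $(-1,1)$. Let $g$ be differentiable almost everywhere on $(-1,1)$, and let $E\subset(-\frac12,\frac12)$ be measurable. If, along a subsequence, $g_n\to g$ and $g_n'\to\phi$ almost everywhere on $E$, with $\phi$ finite, then $\phi=g'$ almost everywhere on $E$.
\end{lemma}
\begin{proof}
Give mass $1/(2n)$ to each zero of $f_n$ in $|w|\le3/4$, and reflect into the lower half-plane those lying above the real axis. Call the resulting measure $\varrho_n$. By the Poisson--Jensen formula its total mass is bounded, and for real $t$ with $|t|<3/4$,
\[
g_n(t)=u_n(t)+H_n(t),\qquad u_n(z):=\int\log|z-w|\dd\varrho_n(w),
\]
where the $H_n$ are harmonic and locally uniformly bounded on $|z|<3/4$. Pass to a subsequence along which $\varrho_n\to\varrho$ weakly and $H_n\to H$ locally uniformly. Let $u$ be the logarithmic potential of $\varrho$. The map $w\mapsto\log|\cdot-w|$ is continuous into $L^1(-1,1)$, so $u_n\to u$ in $L^1(-1,1)$. Thus $g=u+H$ almost everywhere on $E$.

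On the upper half-plane put $F_n(z)=\int(z-w)^{-1}\dd\varrho_n(w)$, and define $F$ likewise from $\varrho$. These functions have non-positive imaginary part, so they have finite non-tangential limits almost everywhere. For $\theta>0$ the functions $e^{-\mathrm i\theta F_n}$ are bounded by $1$ and converge pointwise to $e^{-\mathrm i\theta F}$. Hence their boundary values converge in the weak-$*$ topology of $L^\infty(\R)$. Almost everywhere on $E$ we have $\Re F_n=u_n'\to\phi-H'$, and so
\[
e^{\mathrm i\theta(\phi-H')}e^{-\mathrm i\theta F_n}-e^{\theta\Im F_n}\to0.
\]
Therefore $e^{\mathrm i\theta(\phi-H'-F)}$ is a weak-$*$ limit of non-negative functions on $E$. It follows that $\theta(\phi-H'-\Re F)\in2\pi\mathbb Z$ almost everywhere on $E$. Taking $\theta=1$ and $\theta=\sqrt2$ gives $\phi=H'+\Re F$ there.

It remains to compare $\Re F$ with $g'-H'$. By the theorems of Egorov and Lusin, $E$ is exhausted up to a null set by compact sets $E'$ with three properties: $g=u+H$ on $E'$; the boundary function $F$ is continuous on $E'$; and $F(z)\to F(t)$ in the cone $|\Re z-t|\le\Im z$, uniformly in $t\in E'$. In the upper half-plane $u$ is the real part of a primitive of $F$, and $u(t+\mathrm iy)\to u(t)$ as $y\downarrow0$ by monotone convergence. For $s,t\in E'$, integrate $F$ along the two segments joining $t$ and $s$ to $(s+t+\mathrm i|s-t|)/2$. This gives
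\[
u(s)-u(t)=(s-t)\Re F(t)+o(|s-t|)\qquad(s\to t,\ s\in E').
\]
Hence $g'=H'+\Re F$ almost everywhere on $E'$.
\end{proof}

\begin{thm}\label{thm:psi}
Let $A$ be an analytic family, $v\in\R^m$ and $0\ne x\in\R^d$. For almost every irreducible parameter $t$ at which $\psi_n(t,x)/n$ converges in probability, the limit equals $\partial_v\gamma(t)$.
\end{thm}
\begin{proof}
Let $E$ be the measurable set of $t$ at which $\psi_n(t,x)/n$ converges in probability and $\frac1n\log\|S_n(t)x\|\to\gamma(t)$ almost surely. The second condition holds at every irreducible parameter \cite{FurstenbergKifer}. By Fubini's theorem we may restrict to a line parallel to $v$. After localising and rescaling, we may assume that $m=1$, $v=1$, $D$ is the unit disc and $E\subset(-\frac12,\frac12)$.

The sequence $\psi_n/n$ converges in measure on $E\times\Omega$, so a subsequence converges almost everywhere. Put $f_n(z)=x^*S_n(z)^*S_n(z)x$. On the real axis $g_n=\frac1n\log\|S_nx\|$ and $g_n'=\psi_n/n$. By Theorem \ref{thm:main}, Lemma \ref{lm:closable} applies with $g=\gamma$ for almost every $\omega$.
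\end{proof}

\begin{cor}\label{cor:ruelle}
Let $A$ be an analytic family and $v\in\R^m$. Then $\partial_v\gamma(t)=\E[\xi]$ at almost every strongly irreducible and contracting parameter $t$ at which $\E|\xi|<\infty$.
\end{cor}
\begin{proof}
The case $d=1$ is trivial. By Theorem \ref{thm:psi}, it suffices to show that $\psi_n(t,x)/n\to\E[\xi]$ in probability at every such $t$, for a fixed unit vector $x$. As in \cite{Wang}, we use the alignment of $T_nx$ with $S_nx$. Write $O_\Prob(1)$ for a tight sequence. Since $T_n=\sum_{j=1}^nS_{j,n}B_jS_{j-1}$,
\[
\frac{\|T_nx\wedge S_nx\|}{\|S_nx\|^2}\le C\sum_{j=1}^n\kappa_{n-j}\big(\widehat{S_jx}\big)\circ\sigma^j.
\]
By Lemma \ref{lm:lepage} (a), the right-hand side has a bounded moment of order $\alpha'$. Thus
\begin{equation}\label{eq:align}
T_nx=\psi_n(t,x)S_nx+\|S_n\|O_\Prob(1).
\end{equation}
Put $y=\widetilde Z\circ\sigma^n$, which is independent of $\omega_1,\dots,\omega_n$. The transposed matrices are also strongly irreducible and contracting. So the same argument gives scalars $\widetilde\psi_n$ with
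\begin{equation}\label{eq:align2}
T_n^*y=\widetilde\psi_nS_n^*y+\|S_n\|O_\Prob(1).
\end{equation}

Let $w=x$ or $w=Z$. Then $|\langle y,S_nw\rangle|=\|S_n^*y\||\langle\widetilde Z,w\rangle|$, and the last factor is almost surely non-zero. By Lemma \ref{lm:lepage} (b), $\|S_n\|/|\langle y,S_nw\rangle|$ is tight. Hence \eqref{eq:align} and \eqref{eq:align2} show that the four quantities
\[
\psi_n(t,x),\qquad\frac{\langle y,T_nx\rangle}{\langle y,S_nx\rangle},\qquad\widetilde\psi_n,\qquad\frac{\langle y,T_nZ\rangle}{\langle y,S_nZ\rangle}
\]
differ by $O_\Prob(1)$. By the equivariance of $Z$ and $\widetilde Z$ recalled in Section \ref{sec:ruelle}, the last one equals $\sum_{j=0}^{n-1}\xi\circ\sigma^j$. The conclusion follows from Birkhoff's ergodic theorem.
\end{proof}

\section{Examples}
\label{sec:exmp}

Example \ref{exmp:anderson} shows that the exceptional null set in Theorem \ref{thm:main} can be residual in an interval. Examples \ref{exmp:smooth} and \ref{exmp:moment} concern its two hypotheses, analyticity and boundedness. Example \ref{exmp:xi} concerns the integrability condition in Corollary \ref{cor:ruelle}.

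\begin{exmp}\label{exmp:anderson}
Let $\eta$ be a compactly supported law on $\R$. The transfer matrices of the Anderson model at energy $t$,
\[
A(t,a)=\begin{pmatrix}t-a&-1\\1&0\end{pmatrix},
\]
form an analytic family. So $\gamma$ is differentiable at almost every energy.

Now let $\eta$ give mass $1/2$ to each of $0$ and $\lambda$, with $\lambda$ large. The density of states is then singular \cite{MartinelliMicheli}, and its support is the spectrum $[-2,2]\cup[\lambda-2,\lambda+2]$. By the Thouless formula, its Hilbert transform is a multiple of the distributional derivative of $\gamma$. If $\gamma$ were Lipschitz on an open interval, the density of states would be absolutely continuous there. So $\gamma$ is Lipschitz on no interval of the spectrum; see also \cite[Corollary B]{BezerraDuarte}. Hence the closed sets
\[
\{t:\ |\gamma(s)-\gamma(t)|\le k|s-t|\text{ whenever }|s-t|\le1/k\}\qquad(k\ge1)
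\]
are nowhere dense in the spectrum. They contain all points of differentiability. These points therefore form a subset of the spectrum which is meagre and has full measure.
\end{exmp}

\begin{exmp}\label{exmp:smooth}
Let $a=\pm1$ with equal probabilities, and consider matrices of the type studied by Derrida and Hilhorst \cite{DerridaHilhorst},
\[
A(t,a)=\begin{pmatrix}1&\varepsilon(t)\\\varepsilon(t)&1\end{pmatrix}\begin{pmatrix}e^a&0\\0&e^{-a}\end{pmatrix},\qquad0\le\varepsilon(t)\le\tfrac12.
\]
If $\varepsilon(t)=0$, then $\gamma(t)=0$. If $\varepsilon=\varepsilon(t)>0$, expand the entries of $S_n$ as sums over paths of indices; all terms are non-negative. Cut time into blocks of length $N$, and keep only the path which in each block stays on the more expanded coordinate. It loses at most one factor $\varepsilon$ per block, so
\[
\gamma(t)\ge\frac{\E|\omega_1+\dots+\omega_N|-\log(1/\varepsilon)}N.
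\]
Taking $N$ to be a large multiple of $\log^2(1/\varepsilon)$ gives $\gamma(t)\ge c/\log(1/\varepsilon)$.

Let $E\subset[0,1]$ be the Cantor set of measure $1/2$ obtained by removing, at step $k\ge1$, a middle interval of length $4^{-k}$ from each remaining interval. Let $\varepsilon$ be a fixed bump function rescaled to height $e^{-k^2}$ on each gap of step $k$, and let it vanish elsewhere. Then $A$ is a smooth family. At every $t\in E$ we have $\gamma(t)=0$, while $\gamma\ge c/k^2$ at some point within $2^{1-k}$ of $t$. So $\gamma$ is differentiable at no point of $E$.
\end{exmp}

\begin{exmp}\label{exmp:moment}
Let $d=1$ and $A(t,a)=t-a$. Put $r_j=2^{-4^j}$ and $\eta=\sum_{j\ge1}2^{-j}\eta_j$, where $\eta_j$ is uniform on the union of the intervals $[kr_j,kr_j+r_j^2]$, $0\le k<1/r_j$. Then $\eta(I)\le3|I|^{1/2}$ for every interval $I$. So $\E\big[|A_1(z)|^{1/3}+|A_1(z)|^{-1/3}\big]$ is locally bounded on $\C$, and the subharmonic function $\gamma(z)=\int\log|z-a|\dd\eta(a)$ is H\"older continuous.

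Let $t\in(0,1)$ satisfy the conclusion of Lemma \ref{lm:sh}, and put $s_j=r_j\lfloor t/r_j\rfloor$. For large $j$, the mean of $\gamma$ on the circle $|z-s_j|=r_j$ is at most $\gamma(t)+2Kr_j$. This mean exceeds $\gamma(s_j)$ by
\[
\int_{|a-s_j|<r_j}\log\frac{r_j}{|a-s_j|}\dd\eta(a)\ge2^{-j}r_j\log\frac1{r_j}=2^jr_j\log2.
\]
Thus $(\gamma(s_j)-\gamma(t))/r_j\to-\infty$, while $|s_j-t|\le r_j$. So $\gamma$ is differentiable almost nowhere in $(0,1)$.
\end{exmp}

\begin{exmp}\label{exmp:xi}
Let $O_\theta$ be the rotation of $\R^2$ by $\theta$, let $a$ be uniform on $[0,2\pi)$, and let $A(t,a)=O_{t+a}\operatorname{diag}(2,1/2)$. Every parameter is strongly irreducible and contracting, and $B_1=O_{\pi/2}A_1$. The direction of $A_1Z$ is uniformly distributed and independent of $\widetilde Z\circ\sigma$. By \eqref{eq:ruelle}, $\xi$ is the tangent of a uniform angle, so $\E|\xi|=\infty$ for every $t$. Here $\gamma$ is constant, because the law of $A_1(t)$ does not depend on $t$. So the derivative can exist where Ruelle's formula does not converge absolutely.
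\end{exmp}

\end{document}
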